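\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{ozn}{Definition}
\newtheorem{thm}[ozn]{Theorem}
\newtheorem{cor}[ozn]{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Q}{Q_n^{cor}}

\begin{document}

\title[A short proof of consistency in Cox model]
{A short proof of consistency in Cox proportional hazards model with
measurement errors and unbounded parameter set}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The corrected estimator of the baseline hazard rate and the regression
parameter is studied in the Cox model with errors in covariates. Kukush and
Chernova (2017) [arXiv:1703.10940] proved its strong consistency when the
baseline hazard ranges over all nonnegative functions with a given Lipschitz
constant. We give a short self-contained proof of their theorem. The corrected
log-likelihood of a single observation turns out to have an integrable majorant
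on the whole unbounded parameter set. Hence Wald's covering argument applies
directly, and only the scalar law of large numbers is needed. The proof also
shows that the exponential moment condition on the covariate can be dropped.
\end{abstract}
\maketitle

\section{Introduction}

Let a lifetime $T$ follow the proportional hazards model of Cox (1972): given a
random covariate $X\in\mathbb{R}^m$, its hazard rate on a known interval
$[0,\tau]$, $\tau>0$, is
\[
h_0(t,X)=\lambda_0(t)\exp(\beta_0^\top X).
\]
Thus on $[0,\tau]$ the conditional survival function of $T$ is
$G(t,X)=\exp(-\int_0^t h_0(u,X)\,du)$, and the conditional density is
$h_0(t,X)G(t,X)$.

Neither $T$ nor $X$ is observed directly. The data are $n$ independent copies
$(Y_i,\Delta_i,W_i)$ of the triple
\[
Y=\min\{T,C\},\qquad \Delta=I_{\{T\le C\}},\qquad W=X+U,
\]
where $C\in[0,\tau]$ is a censor and $U$ is a measurement error. The three
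objects $(T,X)$, $C$, $U$ are independent, and the function
$M_U(\beta)=\E e^{\beta^\top U}$ is known. Write $\theta=(\lambda,\beta)$. The
true value $\theta_0=(\lambda_0,\beta_0)$ is estimated by maximizing the
corrected log-likelihood of Augustin (2004),
\[
\Q(\theta)=\frac1n\sum_{i=1}^n q_i(\theta).
\]
Here $q_i(\theta)$ is the value at the $i$th observation of
\[
q(\theta)=\Delta\bigl(\log\lambda(Y)+\beta^\top W\bigr)
-w_\beta\int_0^Y\lambda(t)\,dt,
\qquad w_\beta:=\frac{e^{\beta^\top W}}{M_U(\beta)}.
\]
We agree that $\log 0=-\infty$ and that a product with the factor $\Delta$
vanishes when $\Delta=0$.

For estimators of $\beta_0$ and of the cumulative hazard, large sample theory is
given in Andersen and Gill (1982) and, under measurement errors, in Kong and Gu
(1999). The joint maximizer of $\Q$ over a bounded parameter set is shown to be
consistent in Kukush et al.\ (2011) and asymptotically normal in Chimisov and
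Kukush (2014). Kukush and Chernova \cite[Theorem 3]{KC} prove consistency with
no upper bound and no positive lower bound on $\lambda$. Confidence regions
\cite{CK} and a goodness-of-fit test \cite{KC19} were later built on their
estimator.

The proof in \cite{KC}, the only one known to us, first confines the estimator
to a compact set by bounding three empirical sums. It then follows convergent
subsequences, using one uniform law of large numbers for the logarithmic term
and another for the rest of $\Q$. The logarithm has to be regularized at zero,
and a further limit removes the regularization. The last step, that $\theta_0$
is the only maximizer of $\E q(\theta)$, is quoted from \cite{KBFU}.

We replace the localization, the uniform laws and the regularization by one
inequality for a single observation,
\[
q(\theta)\le F-\xi\min_{t\in[0,\tau]}\lambda(t),
\qquad \E F<\infty,\quad \xi\ge0,\quad \E\xi>0.
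\]
With it, all large hazard rates together form just one more member of the finite
cover in the classical argument of Wald (1949); see also van der Vaart (1998,
Theorem 5.14). The comparison of a logarithm with a linear function that
underlies the inequality is made in \cite{KC} for sample averages. Our point is
that it can be made before averaging, because the resulting term
$\Delta\log(1/Y)$ is integrable. Wald's argument is written out in full, and so
is the uniqueness of the maximizer, which we obtain by the usual
Kullback--Leibler computation. No result of the papers above is used in the
proof.

Section 2 contains the theorem and its proof. In Section 3 we apply it to the
second stage estimator of \cite{KC}, and Section 4 is a summary.

\section{Strong consistency on the first stage}

We list the conditions of \cite{KC} with their original numbers.
\begin{enumerate}
\item[(i)] $K_\lambda$ consists of all functions
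$\lambda:[0,\tau]\to[0,\infty)$ with $|\lambda(t)-\lambda(s)|\le L|t-s|$ for all
$t,s$, where $L>0$ is given.
\item[(ii)] $\Theta_\beta$ is a compact subset of $\mathbb{R}^m$.
\item[(iii)] $\E U=0$, and $M:=\E e^{D\|U\|}<\infty$ for some
$D>\max_{\beta\in\Theta_\beta}\|\beta\|$.
\item[(iv)] $\E e^{D\|X\|}<\infty$.
\item[(v)] $C\le\tau$ a.s., and $\PP(C>t)>0$ for every $t<\tau$.
\item[(vi)] $X$ has a (finite) positive definite covariance matrix.
\item[(vii)] $\theta_0\in K:=K_\lambda\times\Theta_\beta$, and $\lambda_0$ is
positive on $[0,\tau]$.
\end{enumerate}

Let $\|\lambda\|$ be the supremum norm, and equip $K$ with the metric
$d(\theta,\theta')=\|\lambda-\lambda'\|+\|\beta-\beta'\|$. Put
$\mu_\lambda=\min_{t\in[0,\tau]}\lambda(t)$. By (i),
\begin{equation}\label{osc}
0\le\mu_\lambda\le\lambda(t)\le\mu_\lambda+L\tau,
\qquad \lambda\in K_\lambda,\quad t\in[0,\tau].
\end{equation}
The word \emph{eventually} means ``almost surely, for all $n$ larger than some
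random number''.

\begin{ozn}[\cite{KC}]\label{def1}
Let $\varepsilon_n>0$ and $\varepsilon_n\downarrow0$. A corrected estimator is a
$K$-valued Borel function
$\hat\theta^{(1)}_n=(\hat\lambda^{(1)}_n,\hat\beta^{(1)}_n)$ of the data which
almost surely satisfies
\begin{equation}\label{est}
\Q(\hat\theta^{(1)}_n)\ge\sup_{\theta\in K}\Q(\theta)-\varepsilon_n.
\end{equation}
\end{ozn}

The next statement is Theorem 3 of \cite{KC} without the assumption (iv).

\begin{thm}\label{main}
Let (i)--(iii) and (v)--(vii) hold. Then for any corrected estimator, almost
surely,
\[
\max_{t\in[0,\tau]}|\hat\lambda^{(1)}_n(t)-\lambda_0(t)|\to0
\quad\text{and}\quad\hat\beta^{(1)}_n\to\beta_0,\qquad n\to\infty.
\]
\end{thm}

\begin{proof}
1. \emph{An integrable majorant.} We discard the null event $\{T=0\}$ and put
\[
\xi=\frac{Ye^{-D\|W\|}}{2M},\qquad
F=L\tau^2+D\|W\|+\Delta\log^+\frac1\xi,
\]
where $\log^+=\max\{\log,0\}$. Then $0\le\xi\le\tau$, and $\E\xi>0$ because
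$\PP(C>0)>0$. If $\Delta=1$, then $\xi>0$, and $\log z\le z$ gives
$\log\lambda(Y)\le\xi\lambda(Y)+\log(1/\xi)$. Using \eqref{osc} and
$M_U(\beta)\le M$, we get for either value of $\Delta$
\[
\Delta\log\lambda(Y)\le\xi\mu_\lambda+L\tau^2+\Delta\log^+\frac1\xi,
\qquad
w_\beta\int_0^Y\lambda(t)\,dt\ge2\xi\mu_\lambda .
\]
Hence
\begin{equation}\label{maj}
q(\theta)\le F-\xi\mu_\lambda\qquad\text{for all }\theta\in K.
\end{equation}

Let us check that $\E F<\infty$. On $[0,\tau]$ the conditional density of $T$ is
at most $a:=\|\lambda_0\|e^{\beta_0^\top X}$, so
\[
\E\Bigl[\Delta\log^+\frac1{aY}\Bigm|X\Bigr]
\le\int_0^{1/a}a\log\frac1{at}\,dt=1.
\]
This suffices, since $\|X\|$ and $\|W\|$ are integrable and, for $\Delta=1$,
\[
\log\frac1\xi=\log\frac1{aY}+\beta_0^\top X+D\|W\|+\log(2M\|\lambda_0\|).
\]

2. \emph{The mean.} Put $\ell(\theta)=q(\theta)-q(\theta_0)$. We show that
$q(\theta_0)$ is integrable and that
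\begin{equation}\label{neg}
-\infty\le\E\ell(\theta)<0\qquad\text{for }\theta\in K,\ \theta\ne\theta_0.
\end{equation}
We have $\PP(Y\ge t\mid X)=G(t,X)\PP(C\ge t)$. Therefore, for any Borel function
$\varphi$ with values in $[0,\infty]$, Tonelli's theorem gives the standard
identity
\begin{equation}\label{comp}
\begin{split}
\E\,\Delta\varphi(Y,X)
&=\E\int_0^\tau\varphi(t,X)\,h_0(t,X)G(t,X)\PP(C\ge t)\,dt\\
&=\E\int_0^Y\varphi(t,X)\,h_0(t,X)\,dt .
\end{split}
\end{equation}
Fix $\theta\in K$ and let $r(t,x)=\lambda(t)e^{\beta^\top x}/h_0(t,x)$. Since
$U$ is independent of $(X,Y,\Delta)$, identity \eqref{comp} with $\varphi=r$
yields
\begin{equation}\label{lin}
\E\,w_\beta\int_0^Y\lambda(t)\,dt
=\E\,e^{\beta^\top X}\int_0^Y\lambda(t)\,dt
=\E\,\Delta r(Y,X)\in[0,\infty].
\end{equation}
For $\theta=\theta_0$ this equals $\E\Delta$. As $\log\lambda_0$ is bounded,
$q(\theta_0)$ is integrable. Next,
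\[
\ell(\theta)=\Delta\log r(Y,X)+\Delta(\beta-\beta_0)^\top U
-w_\beta\int_0^Y\lambda(t)\,dt+w_{\beta_0}\int_0^Y\lambda_0(t)\,dt .
\]
Here $\log r(Y,X)\le\mathrm{const}+2D\|X\|$, so each of the four terms, taken
with its sign, has an integrable positive part. Their expectations can thus be
added in $[-\infty,\infty)$. The second term has mean zero, and by \eqref{lin}
\[
\E\ell(\theta)=-\E\,\Delta\,\psi(r(Y,X)),\qquad \psi(z):=z-1-\log z .
\]
The function $\psi$ is nonnegative and vanishes only at $z=1$. Hence
$\E\ell(\theta)\le0$.

Suppose that $\E\ell(\theta)=0$, and take $\varphi=\psi\circ r$ in \eqref{comp}.
By (v) and (vii), the weight $h_0(t,X)G(t,X)\PP(C\ge t)$ is positive for
$t<\tau$. So, almost surely, $r(t,X)=1$ for almost all $t$, and by continuity
\[
\lambda(t)/\lambda_0(t)=e^{(\beta_0-\beta)^\top X}
\qquad\text{for all }t\in[0,\tau].
\]
The left-hand side is nonrandom. By (vi) this forces $\beta=\beta_0$, and then
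$\lambda=\lambda_0$. This proves \eqref{neg}.

3. \emph{A finite cover.} For a nonempty set $V\subset K$ put
$\ell(V)=\sup_{\theta\in V}\ell(\theta)$. The function $M_U$ is continuous on
$\Theta_\beta$ by (iii), so $\ell:K\to[-\infty,\infty)$ is continuous. As $K$ is
separable, $\ell(V)$ is measurable. By \eqref{maj}, all the variables $\ell(V)$
are bounded from above by the integrable variable $F-q(\theta_0)$.

For the set $V_0=\{\theta\in K:\mu_\lambda>R\}$, inequality \eqref{maj} gives
\[
\E\ell(V_0)\le\E[F-q(\theta_0)]-R\,\E\xi<0,
\]
once a large enough $R$ is fixed. If $\theta\ne\theta_0$ and $V$ is the open
ball in $K$ with center $\theta$ and radius $1/k$, then
$\ell(V)\downarrow\ell(\theta)$ as $k\to\infty$. By monotone convergence and
\eqref{neg}, one of these balls satisfies $\E\ell(V)<0$.

Fix $\delta>0$. The set
$\{\theta\in K:\mu_\lambda\le R,\ d(\theta,\theta_0)\ge\delta\}$ is compact by
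\eqref{osc}, (i), (ii) and the Arzel\`a--Ascoli theorem. Cover it by finitely
many balls $V_1,\dots,V_N$ with $\E\ell(V_j)<0$. Let $\ell_i$ be the value of
$\ell$ at the $i$th observation. The strong law of large numbers, which holds
for means in $[-\infty,\infty)$, shows that almost surely
\begin{equation}\label{gap}
\begin{split}
\sup_{\theta\in K:\ d(\theta,\theta_0)\ge\delta}
\bigl[\Q(\theta)-\Q(\theta_0)\bigr]
&\le\max_{0\le j\le N}\frac1n\sum_{i=1}^n\ell_i(V_j)\\
&\to\max_{0\le j\le N}\E\ell(V_j)<0 .
\end{split}
\end{equation}
But $\Q(\hat\theta^{(1)}_n)-\Q(\theta_0)\ge-\varepsilon_n$ by \eqref{est}, and
$\varepsilon_n\to0$. Hence $d(\hat\theta^{(1)}_n,\theta_0)<\delta$
\emph{eventually}. Taking $\delta=1,\frac12,\frac13,\dots$ finishes the proof.
\end{proof}

The proof uses only two properties of the covariate: $\E\|X\|<\infty$, and the
law of $X$ is not concentrated on an affine hyperplane. They can replace (vi).

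Inequality \eqref{maj} also shows that corrected estimators exist. For every $n$
it makes the supremum in \eqref{est} almost surely finite. Since $\Q$ is
continuous, one can take the first point of a fixed dense sequence in $K$ that
satisfies \eqref{est}.

\section{The modified estimator on the second stage}

To obtain asymptotic normality, Kukush and Chernova maximize $\Q$ once more,
under a lower bound on $\lambda$ taken from the first stage.

\begin{ozn}[\cite{KC}]\label{def2}
A modified corrected estimator is a $K$-valued Borel function
$\hat\theta^{(2)}_n$ of the data with the following property. If
$\mu_{\hat\lambda^{(1)}_n}>0$, it maximizes $\Q$ over the set
\[
K_n=\bigl\{\theta\in K:\ \mu_\lambda\ge\tfrac12\mu_{\hat\lambda^{(1)}_n}\bigr\},
\]
and otherwise it equals $\hat\theta^{(1)}_n$.
\end{ozn}

The consistency of this estimator, established in \cite{KC} under (i)--(vii),
can be read off from \eqref{gap}.

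\begin{cor}
Under the conditions of Theorem \ref{main}, any modified corrected estimator is
strongly consistent and eventually maximizes $\Q$ over the whole set $K$.
\end{cor}

\begin{proof}
Let $0<\delta\le\mu_{\lambda_0}/3$ and
$B=\{\theta\in K:d(\theta,\theta_0)<\delta\}$. On $B$ we have
$\frac23\mu_{\lambda_0}<\mu_\lambda<\frac43\mu_{\lambda_0}$. By Theorem
\ref{main}, \emph{eventually} $\hat\theta^{(1)}_n\in B$, and then
$\mu_{\hat\lambda^{(1)}_n}>0$ and $B\subset K_n$. By \eqref{gap},
\emph{eventually} $\Q(\theta)<\Q(\theta_0)$ for all $\theta\in K\setminus B$.
Since $\theta_0\in B\subset K_n$, a maximizer over $K_n$ then lies in $B$ and is
a maximizer over $K$. As $\delta$ can be arbitrarily small, both claims follow.
\end{proof}

In particular, $\hat\theta^{(2)}_n$ is \emph{eventually} a maximizer of $\Q$
over the nonrandom compact set
$\{\theta\in K:\mu_\lambda\ge\mu_{\lambda_0}/2,\ \|\lambda\|\le\|\lambda_0\|+1\}$.
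A reduction of this kind is how asymptotic normality is carried over in
\cite{KC} from \cite{ChK}. That limit theorem requires further conditions,
including exponential moments of $X$, and we do not reprove it.

\section{Conclusion}

Strong consistency of the corrected estimator over the unbounded parameter set
follows from the pointwise bound \eqref{maj}, the inequality $\log z\le z-1$,
and a finite cover. Hazard rates that touch zero need no separate treatment,
since only upper bounds for the objective function are used. For the same reason
no exponential moment of the covariate is required.

\end{document}
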